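# The Travelling Salesman Problem on Permuted Monge Matrices: A Complexity Dichotomy for Patching Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify travelling salesman problems on permuted Monge matrices by the simple graph underlying the patching graph. Consider any class of graphs that is closed under topological minors or defined by finitely many forbidden subgraphs. The problem is polynomially solvable if a parameter called the hub width is bounded on the class, and NP-hard otherwise. For classes closed under topological minors, all the hardness comes from four explicit families of graphs. It holds already for product matrices, and more generally for costs $f(v_j-u_i)$, where $f$ is any fixed, polynomial-time computable convex function that is not the maximum of two affine functions. The excluded functions are covered by the algorithm of Gilmore and Gomory.

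**Keywords:** travelling salesman problem, Monge matrix, subtour patching, complexity dichotomy, topological minor

## 1. Introduction

In the *travelling salesman problem (TSP)* we are given an $(n\times n)$ matrix $C=(c_{ij})$, and we look for a *tour*, that is, a cyclic permutation $\phi$ of the cities $1,\dots,n$, of minimum cost

$$F(\phi)=\sum_{i=1}^n c_{i\phi(i)}.$$

Much work has gone into finding matrices for which this NP-hard problem becomes easy; see the surveys of Gilmore et al. (1985) and Burkard et al. (1998). A matrix $(a_{ij})$ is a *Monge matrix* if

$$a_{ik}+a_{jl}\le a_{il}+a_{jk}\qquad\text{whenever } i<j \text{ and } k<l.$$

A *permuted Monge matrix* becomes a Monge matrix under suitable independent permutations of its rows and columns. After renumbering the cities, only the columns have to be permuted. Accordingly, an instance consists of a rational matrix $C$ and a permutation $\sigma$ such that $(c_{i\sigma(j)})$ is a Monge matrix.

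The standard example is a machine whose state is one real number. Job $j$ starts in state $v_j$ and ends in state $u_j$, and changing the state by $x$ costs $f(x)$. This gives

$$c_{ij}=f(v_j-u_i). \tag{1}$$

If $f$ is convex, sorting the $u_i$ and the $v_j$ produces a Monge matrix. Gilmore and Gomory (1964) solved the case in which $f$ is the maximum of two affine functions. Sarvanov (1980) proved NP-hardness for product matrices $(u_iv_j)$, which amounts to the case $f(x)=x^2$. Vairaktarakis (2003) proved NP-hardness for the general bottleneck version of the Gilmore–Gomory problem.

The method of Gilmore and Gomory, extended by Burdyuk and Trofimov (1976), patches the cycles of $\sigma$ into one tour. The possible patchings are described by the *patching graph* of $\sigma$, and this raises the question of which patching graphs make the TSP easy. Polynomial algorithms are known for multipaths (Deineko, 1979; Sarvanov, 1980; Burkard and Deineko, 1995) and for multitrees (Gaikov, 1980). Burkard, Deineko and Woeginger (1999) gave a much faster algorithm for multitrees. They also showed that the associated spanning tree problem is NP-complete on planar graphs. To our knowledge, the borderline between these cases has remained unknown.

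We determine this borderline for every class of graphs that is closed under topological minors or defined by finitely many forbidden subgraphs. On such a class the TSP is polynomially solvable if the *hub width* is bounded, and NP-hard otherwise. The easy side includes trees with a bounded number of additional edges, graphs with a bounded vertex cover, and graphs of bounded degree and bounded treewidth, always with arbitrary edge multiplicities. The hard side already includes the graphs formed by triangles with one common vertex, and hence cacti and outerplanar graphs. The borderline is the same for every polynomial-time computable convex function in (1) other than the Gilmore–Gomory functions. Under a circuit lower bound hypothesis for satisfiability, we also classify arbitrary classes with respect to quasi-polynomial time.

The hub width is a variant of the tree-cut width of Wollan (2015). The idea of allowing few general children and many simple children in a decomposition appears in Ganian et al. (2022). Obstructions to tree-cut width and to its slim version, including walls and windmills, were studied by Wollan (2015), Ganian and Korchemna (2022) and Jacob et al. (2025). Neither of these parameters describes our problem. Windmills have bounded tree-cut width and are hard, whereas both parameters are unbounded on the easy graphs $K_{3,k}$. Our reductions use spanning trees with conflicting pairs of edges. This problem is NP-hard even if the conflicts form paths of length two (Darmann et al., 2011), and it is NP-hard on cacti (Zhang et al., 2011). There arbitrary edges may conflict, while in subtour patching only consecutive edges of one walk interact.

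Section 2 recalls the theory of subtour patching and defines the hub width. Section 3 identifies the subgraphs that occur when the hub width is large. Section 4 gives the algorithm for bounded hub width, and Section 5 shows that each of the subgraphs from Section 3 leads to NP-hardness. The classification follows in Section 6, and Section 7 contains a short discussion.

## 2. Subtour patching and the hub width

### 2.1. Graphs

Graphs are simple unless they are called multigraphs. For a vertex set $X$, let $\delta(X)$ be the set of edges with exactly one end in $X$. A graph is *subcubic* if all its degrees are at most three. It is a *topological minor* of $G$ if one of its subdivisions is a subgraph of $G$. We need the following known facts.

**Proposition 2.1.**

(a) (Gallai, 1961). *Let $A$ be a set of vertices. There are $k$ disjoint paths each joining two distinct vertices of $A$, or some set of at most $2k-2$ vertices meets all such paths.*

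(b) (See Cygan et al., 2015, Chapter 7). *Let $G$ have treewidth less than $k$ and nonnegative vertex weights. Then one can delete at most $k$ vertices so that each remaining component carries at most half of the total weight of $G$.*

(c) (Chekuri and Chuzhoy, 2016). *There is a polynomial $P$ such that every graph of treewidth at least $P(k)$ has the $(k\times k)$ grid as a minor.*

(d) (Tamassia and Tollis, 1989). *For a planar subcubic graph, one can find in polynomial time a subdivision that is a subgraph of a grid of polynomial size.*

Suppose that a grid minor of $G$ is given by its branch sets. Every subcubic subgraph of the grid then yields a subdivision of itself in $G$: within each branch set, connect the ends of the at most three relevant edges by a minimal tree. In particular, if a class has unbounded treewidth, every planar subcubic graph is a topological minor of one of its members.

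### 2.2. The patching graph and spanning trees with branches

Let $x_i$ be the cycle of $\sigma$ that contains city $i$. The *patching graph* $G_\sigma$ has the cycles of $\sigma$ as vertices. For $1\le i<n$ it has an edge, denoted by $i$, between $x_i$ and $x_{i+1}$. Removing loops and merging parallel edges gives the *underlying graph* $G=(V,E)$, which is connected. If $x_i\ne x_{i+1}$, we call $i$ a *copy* of the edge $[x_i,x_{i+1}]$ of $G$. We may assume $|V|\ge2$, since otherwise $\sigma$ is an optimal tour.

For a class $\mathcal G$ of graphs, $\mathrm{TSP}(\mathcal G)$ is the problem restricted to instances with $G\in\mathcal G$. Only the connected members of $\mathcal G$ matter. Its further restriction to the matrices (1), with $u_1\le\dots\le u_n$ and $v_{\sigma(1)}\le\dots\le v_{\sigma(n)}$, is denoted by $\mathrm{TSP}_f(\mathcal G)$. Throughout, $f:\mathbb R\to\mathbb R$ is a fixed convex function whose values at rational points are rational and computable in polynomial time.

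For $1\le p\le q<n$, let $w_{pq}$ be the minimum of $F(\sigma\circ\psi)-F(\sigma)$, where $\psi$ is the product of the transpositions $(p,p+1),\dots,(q,q+1)$ in some order. A *branch* $[p,q]$ of a spanning tree $T$ of $G_\sigma$ is a maximal set of consecutive edges $p,\dots,q$ in $T$. The *branch weight* $w(T)$ is the sum of $w_{pq}$ over all branches of $T$.

**Proposition 2.2** (Burdyuk and Trofimov, 1976; Gilmore et al., 1985; see Burkard et al., 1999, Section 2). *The numbers $w_{pq}$ can be computed in polynomial time and satisfy*

$$w_{pq}\ge w_{pk}+w_{k+1,q}\qquad\text{for } p\le k<q. \tag{2}$$

*An optimal tour has cost $F(\sigma)+\min_T w(T)$, and it can be obtained in polynomial time from a minimizing spanning tree.*

Put $a_{ij}=c_{i\sigma(j)}$ and $d_{ij}=a_{i,j+1}+a_{i+1,j}-a_{ij}-a_{i+1,j+1}$. Evaluating one transposition, and the two products of two consecutive transpositions, gives

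$$w_{ii}=d_{ii},\qquad w_{i,i+1}=d_{ii}+d_{i+1,i+1}+\min\{d_{i,i+1},d_{i+1,i}\}. \tag{3}$$

### 2.3. The hub width

Let $G=(V,E)$ be connected, and let $H$ and $K$ be disjoint vertex sets. We call $K$ a *satellite* of $H$ if it contains a vertex, its *gate*, such that every edge of $\delta(K)$ joins the gate to $H$. Since $G$ is connected, every satellite induces a connected subgraph.

A nonempty set $X\subseteq V$ is *$\omega$-decomposable* if $|\delta(X)|\le\omega$ and $X$ has a partition

$$X=H\cup Y_1\cup\dots\cup Y_r\cup K_1\cup\dots\cup K_s \tag{4}$$

with the following properties:

- $1\le|H|\le\omega$ and $0\le r\le\omega$, while $s\ge0$ is arbitrary;
- all the sets $Y_i$ and $K_j$ are $\omega$-decomposable;
- all the sets $K_j$ are satellites of $H$.

The recursion is well founded because $H$ is nonempty. The vertices of $H$ are the *hubs* of (4). The *hub width* $\mathrm{hw}(G)$ is the smallest $\omega$ for which $V$ is $\omega$-decomposable.

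For example, trees have hub width one, since the subtrees below the sons of a vertex are satellites of that vertex. A graph with a vertex cover $H$ of size $\omega\ge1$ has hub width at most $\omega$, since every other vertex is a satellite of $H$.

## 3. The structure of graphs with large hub width

We define two kinds of graphs. Both consist of vertices called *poles* and of internally disjoint paths between them called *ears*.

A *bundle of order $k$* has poles $a$ and $b$, and $k$ ears of length at least three from $a$ to $b$. We allow $a=b$. In that case the ears are cycles and the bundle is *closed*; otherwise it is *open*. If all ears have length three, the closed bundle is the *windmill* $W_k$ and the open bundle is the *theta graph* $\Theta_k$.

A *fat tree of order $k$* arises from a tree with $k$ edges by replacing each edge with $k$ ears of length two. Its poles are the vertices of the tree. If the tree is a path, we obtain the *chain* $L_k$.

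In this section $k\ge2$, and $G$ is a connected graph that has neither a bundle nor a fat tree of order $k$ as a subgraph. Put $t=k^2+k+1$. Two distinct vertices are *close* if they have at least $t$ common neighbors. The components of the graph of close pairs partition $V$ into *clusters*.

**Observation 3.1.** *Every cluster has at most $k$ vertices.*

**Proof:** Otherwise some $k$ close pairs form a tree. For one pair after another, choose $k$ common neighbors that are outside this tree and have not been chosen before. At most $(k+1)+k(k-1)=t-k$ vertices are ever excluded, so this is possible. The result is a fat tree of order $k$. □

**Lemma 3.2.** *Put $D=2k(k+1)^2$. For every vertex $a$ there is a family $\mathcal K(a)$ of pairwise disjoint connected subsets of $V\setminus\{a\}$ with the following properties.*

(i) *Each $K\in\mathcal K(a)$ contains exactly one neighbor $v$ of $a$, and every edge of $\delta(K)$ joins $v$ to a vertex in the cluster of $a$.*

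(ii) *All but at most $D$ neighbors of $a$ lie in members of $\mathcal K(a)$.*

**Proof:** Apply Proposition 2.1(a) to the neighbors of $a$ in $G-a$. The first alternative would give a closed bundle of order $k$. Hence there is a set $Z\subseteq V\setminus\{a\}$ with $|Z|\le2k-2$ such that each component of $G-a-Z$ contains at most one neighbor of $a$. For a neighbor $v\notin Z$, let $K_v$ be its component.

For each $z\in Z$ we discard some of these components. First discard those $K_v$ in which a vertex other than $v$ is adjacent to $z$. Each of them contains the interior of a path of length at least three from $a$ to $z$, so there are at most $k-1$ of them. Next, if $z$ is not close to $a$, discard the at most $t-1$ components $K_v$ for which $v$ is adjacent to $z$.

The remaining components $K_v$ satisfy (i). They miss at most $|Z|\,(1+(k-1)+(t-1))\le D$ neighbors of $a$. □

**Theorem 3.3.** *Let $k\ge2$. If a connected graph $G$ has treewidth less than $k$ and contains neither a bundle nor a fat tree of order $k$, then*

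$$\mathrm{hw}(G)\le 3k^2(k+1)^2(2k+3).$$

**Proof:** Put $\rho=k(k+1)$ and $B=\rho(D+\rho)$, so that the claimed bound is $3B$. We show by induction on $|X|$ that every nonempty union $X$ of clusters with $|\delta(X)|\le2B$ is $3B$-decomposable. The theorem is the case $X=V$.

Give each vertex of $X$ a weight equal to its number of edges in $\delta(X)$, and give all other vertices weight zero. Take a set as in Proposition 2.1(b), add one vertex of $X$, and let $S$ be the union of the clusters that meet the resulting set. Then $|S|\le\rho$, and each component of $G-S$ has weight at most $B$. Since $t>|S|$, two close vertices outside $S$ have a common neighbor outside $S$. Therefore each component of $G-S$ is a union of clusters.

Call a component of $G-S$ *regular* if it belongs to $\mathcal K(a)$ for some $a\in S$. Fix $a\in S$. At most $\rho$ members of $\mathcal K(a)$ meet $S$. Every other member is connected and has all its outside neighbors in $S$, so it is a regular component. Thus at most $D+\rho$ edges join $a$ to irregular components, and at most $B$ edges join $S$ to irregular components. In particular, there are at most $B$ irregular components. A regular component has at most $k$ outgoing edges. Hence $|\delta(K)|\le B$ for every component $K$ of $G-S$.

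Now partition $X$ into the nonempty set $H=S\cap X$ and the nonempty sets $K\cap X$, where $K$ runs through the components of $G-S$. An edge leaving $K\cap X$ either leaves $K$ or is counted in the weight of $K$. Hence $|\delta(K\cap X)|\le2B$, and $K\cap X$ is $3B$-decomposable by induction.

Suppose that $K$ meets $X$, is regular, and has weight zero. Since $K$ is connected, $K$ and all its neighbors lie in $X$. So $K$ is a satellite of $H$. At most $B$ components are irregular and at most $2B$ have positive weight. Thus all but at most $3B$ of the sets $K\cap X$ are satellites of $H$, as required. □

## 4. An algorithm for bounded hub width

In this section we find a spanning tree of minimum branch weight by dynamic programming. The numbers $w_{pq}$ may be arbitrary; property (2) is not used.

**Lemma 4.1.** *In $n^{O(\omega^2)}$ time one can decide whether $\mathrm{hw}(G)\le\omega$ and, if so, find a corresponding recursive decomposition of $V$.*

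**Proof:** In a connected graph, $\delta(X)$ determines $X$ up to complementation. So the $n^{O(\omega)}$ sets with $|\delta(X)|\le\omega$ can be listed. Process them by increasing size. For each $X$, try all choices of $H$ and of at most $\omega$ smaller decomposable sets $Y_i$. The satellites in (4) are connected and pairwise nonadjacent, so they must be the components of the rest of $X$. It remains to check that these components are decomposable satellites of $H$. □

Next we express the branch weight as a sum of local costs. Fix a *root* in $V$. The *state* of an edge of $G$ is either *unused*, or it is *used* and consists of

- a copy $i$ of the edge, which is then also called used;
- a *label* $[p,q]$ with $1\le p\le i\le q<n$;
- an orientation of the edge, from its *tail* to its *head*;
- a *level* in $\{1,\dots,n\}$.

An edge has $O(n^4)$ states. Loops of $G_\sigma$ and the indices $0$ and $n$ count as unused. We impose two conditions at a vertex $v$.

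**(T)** If $v$ is the root, it is the tail of no used edge. Otherwise it is the tail of exactly one used edge, and this edge has a smaller level than all other used edges at $v$.

**(B)** Let $j$ be any city with $x_j=v$. If the copies $j-1$ and $j$ are both used, their labels are equal. If only $j-1$ is used, its label ends at $j-1$. If only $j$ is used, its label starts at $j$.

Put $\mathrm{cost}_v=\infty$ if one of the conditions fails. Otherwise put $\mathrm{cost}_v=w_{pq}$ if $v$ is the tail of an edge with copy $p$ and label $[p,q]$, and $\mathrm{cost}_v=0$ in all other cases. This value depends only on the states of the edges at $v$.

**Observation 4.2.** *The minimum of $\sum_{v\in V}\mathrm{cost}_v$ over all choices of states equals $\min_T w(T)$.*

**Proof:** Suppose that the sum is finite. By (T), exactly $|V|-1$ edges are used. Levels decrease along directed paths, so following the used edges from any vertex leads to the root. The used copies therefore form a spanning tree. By (B), the label of each copy is the branch that contains it, and each branch is paid for once, at its first edge. Conversely, any spanning tree can be oriented towards the root and labelled by its branches, with the depth of the tail as the level of an edge. □

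For $X\subseteq V$ and a choice $\alpha$ of states on $\delta(X)$, let $\mathrm{OPT}_X[\alpha]$ be the minimum of $\sum_{v\in X}\mathrm{cost}_v$ over all states of the edges inside $X$. For an $\omega$-decomposable set this array has $n^{O(\omega)}$ entries.

**Lemma 4.3.** *Given a partition (4) and the arrays of all sets $Y_i$ and $K_j$, the array $\mathrm{OPT}_X$ can be computed with $n^{O(\omega^2)}$ operations.*

**Proof:** Fix $\alpha$. The *frame* consists of $\delta(X)$, the edges inside $H$, and all sets $\delta(Y_i)$. It has $O(\omega^2)$ edges. We have to minimize

$$\sum_{v\in H}\mathrm{cost}_v+\sum_{i=1}^r\mathrm{OPT}_{Y_i}+\sum_{j=1}^s\mathrm{OPT}_{K_j} \tag{5}$$

over all states on the frame and on the sets $\delta(K_j)$ that extend $\alpha$. We first analyze a choice for which (5) is finite.

Call a satellite $K$ *passive* if exactly one edge of $\delta(K)$ is used and the gate is its tail. Suppose that $K$ contains neither the root nor the head of a used edge with tail in $H$. Extend the states into $K$ at finite cost, and follow the used edges from any vertex of $K$. As the levels decrease, we eventually leave $K$, necessarily from the gate. The gate is the tail of only one edge, so $K$ is passive. Each hub is the tail of at most one edge. Hence at most $\omega+1$ satellites are not passive. Let $R$ consist of the frame and the sets $\delta(K)$ of these satellites. Then $|R|=O(\omega^2)$.

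Let $i$ be a copy of an edge leaving a satellite. Exactly one city $j\in\{i,i+1\}$ has $x_j\in H$. We call $j$ the *socket* of $i$, and we call the other element of $\{j-1,j\}$ the *partner* of $i$. A passive satellite is *tied* if the partner of its used copy is a used copy of an edge in $R$. There are at most $2|R|$ tied satellites. The other passive satellites are *free*.

The partner of the used copy of a free satellite is either unused or the used copy of another passive satellite. In the second case the two copies have the same socket and are partners of each other, so the other satellite is free as well. Consequently, if we declare all edges leaving free satellites unused, then (T) and (B) still hold at the hubs and the costs of the hubs do not change.

The algorithm enumerates the set of satellites that are not free, the states of the edges leaving them, and the states on the frame. These data involve $O(\omega^2)$ satellites and $O(\omega^2)$ used edges, so there are $n^{O(\omega^2)}$ *candidates*. We keep the candidates for which all hubs have finite cost when the edges leaving free satellites are unused. It remains to complete each of them optimally.

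Fix a candidate. A copy $i$ of an edge leaving a free satellite $K$ is *available* if the candidate does not use its partner. A choice of states on $\delta(K)$ is *admissible for $i$* if it uses only $i$, has the gate as tail, and has a level compatible with (T) at the hub where $i$ ends. Define the following weights.

- For an available copy $i$ of $K$, let $g(i)$ be the minimum of $\mathrm{OPT}_K$ over the admissible choices that satisfy (B) at the socket when the partner is unused.
- For available partners $i,i'$ of different free satellites $K,K'$, let $g(i,i')$ be the minimum of $\mathrm{OPT}_K+\mathrm{OPT}_{K'}$ over the pairs of admissible choices with equal labels.

Select one available copy for each free satellite. Pay $g(i,i')$ for two selected partners and $g(i)$ for every other selected copy. The minimizing states preserve (T), (B) and the cost at every hub, so the payment is exactly the contribution of the free satellites to (5). By the analysis above, an optimal choice of states is obtained in this way from some candidate.

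The selection problem is Gaikov's covering problem, and we solve it by the matching construction of Burkard et al. (1999, Lemma 3.1). Take one node for each free satellite and one for each socket. For an available copy $i$, join its satellite to its socket with weight $g(i)$. For partners $i,i'$ as above, join their satellites with weight $g(i,i')$. Omit edges of infinite weight. Only the two copies $j-1$ and $j$ can have the socket $j$. Hence the selections of finite cost correspond, with equal cost, to the matchings that cover all satellite nodes. A cheapest such matching can be found in polynomial time (Edmonds, 1965). □

A recursive decomposition of $V$ contains at most $|V|$ partitions (4), since their hub sets are disjoint and nonempty. We find one by applying Lemma 4.1 with $\omega=1,2,\dots$, compute the arrays bottom-up, and trace back the optimal choices. Together with Observation 4.2 and Proposition 2.2, this proves the following theorem.

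**Theorem 4.4.** *If the underlying graph of $G_\sigma$ has hub width $\omega$, then a spanning tree of minimum branch weight can be found with $n^{O(\omega^2)}$ operations, for arbitrary weights $w_{pq}$. If $(c_{i\sigma(j)})$ is a Monge matrix, an optimal tour can be found in time $n^{O(\omega^2)}$ times a polynomial in the input length.*

## 5. NP-hardness for bundles, fat trees and planar graphs

In this section $f$ is not the maximum of two affine functions.

### 5.1. Spanning trees without links

Let $G$ be connected. A *linked multigraph over $G$* is a connected loopless multigraph $M$, with at least one edge, whose underlying graph is a subgraph of $G$. Its edges have weights in $\{1,2,3\}$, and some pairs of edges are *linked* at a common endvertex. Each edge has at most one link at each of its ends, and the links do not close up into a cycle. A spanning tree is *link-free* if it contains no linked pair.

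**Lemma 5.1.** *From $G$ and a linked multigraph $M$ over $G$, one can construct in polynomial time a number $\beta$ and an instance of the form (1) with underlying graph exactly $G$ such that the following holds. There is a tour of cost at most $\beta$ if and only if some minimum spanning tree of $M$ is link-free.*

**Proof:** Attach the vertices of $G$ outside $M$ one at a time, by unlinked edges of $G$ with weight 1. This does not change the answer. Each maximal sequence of linked edges, including each single unlinked edge, forms a walk in $G$. Concatenate these walks, inserting a nonempty walk of $G$ between any two consecutive ones. Then append a walk through all edges of $G$. Give all inserted and appended edges weight 4.

We obtain a walk $x_1,\dots,x_n$ with edge weights $\gamma_1,\dots,\gamma_{n-1}$. Its minimum spanning trees avoid the edges of weight 4, and two edges of smaller weight are consecutive exactly if they are linked. Let $\sigma$ have one cycle on each of the sets $\{i:x_i=v\}$, $v\in V$. Then the walk is the patching graph of $\sigma$, and its underlying graph is $G$.

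By our assumption on $f$, at least two real numbers have no neighborhood on which $f$ is affine. Fix a rational $z$ strictly between two such numbers, and an integer $\lambda$ larger than their distance. The convex function $h(x)=f(z+\lambda x)$ is affine neither on $[-1,0]$ nor on $[0,1]$. Put

$$t_i=\gamma_1+\dots+\gamma_{i-1},\qquad u_i=\lambda t_i,\qquad v_{\sigma(i)}=z+\lambda t_i.$$

Then $a_{ij}=h(t_j-t_i)$. By (3), $w_{ii}=\eta(\gamma_i)$, where $\eta(x)=h(x)+h(-x)-2h(0)$. The function $\eta$ is convex with $\eta(0)=0<\eta(1)$, so it is strictly increasing on $\{1,2,3,4\}$. Thus the weights $w_{ii}$ and $\gamma_i$ define the same minimum spanning trees. Moreover,

$$d_{i,i+1}=h(\gamma_i+\gamma_{i+1})+h(0)-h(\gamma_i)-h(\gamma_{i+1})>0,$$

because $h$ lies strictly below its chord in the interior of $[0,\gamma_i+\gamma_{i+1}]$. In the same way $d_{i+1,i}>0$.

It follows from (2) and (3) that $w(T)\ge\sum_{i\in T}w_{ii}$ for every spanning tree $T$, with equality exactly if $T$ has no two consecutive edges. By Proposition 2.2, the number $\beta=F(\sigma)+\min_T\sum_{i\in T}w_{ii}$ has the required property. □

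For $f(x)=x^2$ the construction works with $z=0$ and $\lambda=1$. The optimal tours are then those of the product matrix $((4n-u_i)v_j)$. This matrix is made Monge by the same $\sigma$, and its entries are nonnegative integers of size $O(n^2)$. So the reductions below give strong NP-hardness for product matrices.

### 5.2. Bundles and fat trees

We start from the following NP-complete problem (cf. Tovey, 1984).

**Problem:** Satisfiability with three occurrences (SAT3)

**Instance:** Nonempty clauses over $N$ variables, each of which occurs exactly twice unnegated and once negated.

**Question:** Is there a satisfying truth assignment?

To bring a formula into this form, replace the occurrences of each variable by distinct variables, add a cycle of implications between them, and complement variables where necessary. An instance of SAT3 has at most $3N$ clauses.

**Lemma 5.2.** *Let an instance of SAT3 and a bundle or fat tree of order at least $6N+1$ in $G$ be given. In polynomial time one can construct a linked multigraph over $G$ that has a link-free minimum spanning tree if and only if the instance is satisfiable.*

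**Proof:** Regard each ear as running from one of its poles to the other. We use ears in two ways.

A *variable ear* for a variable $y$ receives the following copies:

- a copy $y^1$ of its first edge and a copy $y^0$ of its second last edge, both of weight 2;
- two copies $y^2$ and $\bar y$ of its last edge, both of weight 1;
- one copy of weight 1 of every other edge.

If the ear has length two, then $y^1$ and $y^0$ are parallel. We link $y^0$ with $y^2$ at the last inner vertex of the ear. The edges $y^1$ and $y^2$ are the *ports* of the two unnegated occurrences of $y$, and $\bar y$ is the port of the negated occurrence. Every port has one end at a pole.

A *selector ear* receives one copy of weight 1 of each edge that is not incident to a pole. It also receives at least one *plug*, which is a copy of weight 3 of its first or last edge.

*Construction in a bundle.* Take one variable ear per variable and one selector ear per clause. For each occurrence in a clause, give the ear of the clause a new plug at the pole of the corresponding port, and link the plug with the port there. If the bundle is open, also include one further ear with single unlinked edges of weight 1. At most $4N+1$ ears are used.

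*Construction in a fat tree.* Restrict the tree to a subtree with $N$ edges, and place one variable ear on each of them. Fix a pole $a$ of the subtree and an incident edge of the subtree. Place one selector ear per clause on this edge, with one plug at $a$ for each occurrence in the clause.

For each occurrence, follow the path in the subtree from the pole of its port to $a$. On every edge of this path take a new selector ear with one plug at each end. Link the port to the first of these plugs, link the two plugs that meet at each inner pole of the path, and link the last plug to the clause plug of the occurrence. If the path has no edges, link the port and the clause plug directly. At most $6N+1$ ears are used on any tree edge.

In both constructions every link involves a plug or an edge $y^0$, and these edges have only one link. So the links do not close up, and we have a linked multigraph.

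Kruskal's algorithm shows what the minimum spanning trees are. Among the edges of weight 1, they contain exactly one of $y^2,\bar y$ for each $y$, and all the others. Among the edges of weight 2, they contain exactly one of $y^0,y^1$ for each $y$. These edges connect all poles and all variable ears. Finally, they contain exactly one plug of each selector ear. All these choices can be made independently.

(If). Take a satisfying assignment. Choose $y^0,\bar y$ for a true variable and $y^1,y^2$ for a false one. Exactly the ports of the false literals are then chosen. In each clause choose the plug of one true literal. In a fat tree, choose the plugs nearer to the port along the paths of these occurrences, and the plugs farther from the port along all other paths. The resulting minimum spanning tree is link-free.

(Only if). Let $T$ be a link-free minimum spanning tree, and set $y$ to true exactly if $\bar y\in T$. If $y$ is false, then $y^2\in T$, hence $y^0\notin T$, and hence $y^1\in T$. So $T$ contains the ports of all false literals.

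If $T$ contains a port, it does not contain the corresponding clause plug. This is immediate for a direct link. In a fat tree, the port excludes the nearer plug of the first ear on its path. This forces the farther plug, which excludes the nearer plug of the next ear, and so on. Therefore the plug chosen in each clause belongs to a true literal. □

### 5.3. Subdivisions of planar graphs

Like Burkard et al. (1999, Section 6), we use the following problem, which is NP-complete by a result of Plesník (1979). Our reduction has to work in every subdivision.

**Problem:** Hamiltonian path in planar subcubic digraphs (HP3)

**Instance:** A weakly connected planar digraph $Q$ with indegrees and outdegrees at most two and total degrees at most three.

**Question:** Does $Q$ have a directed Hamiltonian path?

Let $Q'$ be the planar subcubic graph obtained by subdividing each arc once and ignoring the directions.

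**Lemma 5.3.** *Let $Q$ and a subdivision of $Q'$ in $G$ be given. In polynomial time one can construct a linked multigraph over $G$ that has a link-free minimum spanning tree if and only if $Q$ has a directed Hamiltonian path.*

**Proof:** An arc $e$ of $Q$ corresponds to a path with edges $e_1,\dots,e_\ell$ from its tail to its head, where $\ell\ge2$ depends on $e$. Take copies $e_i^+$ for $1\le i\le\ell$ and $e_i^-$ for $2\le i\le\ell$, all of weight 1. Link $e_i^+$ with $e_{i+1}^-$ for $i<\ell$. If two arcs leave a vertex, link their first plus copies there. If two arcs enter a vertex, link their last plus copies there.

Only an edge $e_1^+$ can have two links. They are at different ends, and one of them goes to $e_2^-$, which has no other link. So the links do not close up. All spanning trees have the same weight.

(If). Take all plus copies on the arcs of a Hamiltonian path, and all minus copies on the other arcs. The minus copies attach the inner vertices of an arc to its head. This gives a link-free spanning tree.

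(Only if). Call an arc *full* if the link-free tree contains a copy of each of its edges. The full arcs form a spanning tree of $Q$. On a full arc the tree contains $e_1^+$, and the links then force $e_2^+,\dots,e_\ell^+$. Hence no two full arcs have a common tail or a common head, and the full arcs form a directed Hamiltonian path. □

## 6. The dichotomy

**Theorem 6.1.** *Let $\mathcal G$ be closed under topological minors or defined by finitely many forbidden subgraphs.*

(i) *If the connected graphs in $\mathcal G$ have bounded hub width, then $\mathrm{TSP}(\mathcal G)$ is polynomially solvable.*

(ii) *Otherwise $\mathrm{TSP}(\mathcal G)$ is strongly NP-hard, even for product matrices. In this case $\mathrm{TSP}_f(\mathcal G)$ is polynomially solvable if $f$ is the maximum of two affine functions, and NP-hard for every other polynomial-time computable convex function $f$.*

**Proof:** Part (i) follows from Theorem 4.4. A maximum of two affine functions has the form $\mu|x-z|$ plus an affine function, with $\mu\ge0$. The affine function contributes the same amount to every tour, so the algorithm of Gilmore and Gomory applies.

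It remains to prove the hardness statements. The class $\mathcal G$ is closed under subgraphs. By Theorem 3.3 it has unbounded treewidth, or it contains bundles or fat trees of unbounded order. A sufficiently large tree has a path with $k$ edges or a vertex of degree at least $k$. So a fat tree of sufficiently large order contains $L_k$ or a closed bundle of order $k$. Hence at least one of the following holds:

(a) $\mathcal G$ contains all chains;

(b) $\mathcal G$ contains open bundles of all orders, or closed bundles of all orders;

(c) $\mathcal G$ has unbounded treewidth.

By Lemmas 5.1–5.3, it suffices to construct in polynomial time a connected member of $\mathcal G$ with a bundle or fat tree of prescribed order, or with a subdivision of a prescribed graph $Q'$. In case (a) we take a chain. If $\mathcal G$ is closed under topological minors, we take $\Theta_k$ or $W_k$ in case (b), and $Q'$ itself in case (c).

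Now let $\mathcal G$ be defined by forbidden subgraphs with at most $\nu$ vertices each, where $\nu\ge3$. In case (b), the pigeonhole principle leaves two possibilities. In the first, for one fixed $\ell\le\nu$, the class contains all bundles of the given type whose ears have length $\ell$. We take these bundles. In the second, it contains bundles of this type and of all orders whose ears are all longer than $\nu$. Then we take the bundles whose ears have length $\nu+1$. A subgraph of such a bundle with at most $\nu$ vertices misses an edge of every ear. It therefore survives when the ears are lengthened, and so it is not forbidden.

In case (c), subdivide each edge of $Q'$ exactly $\nu$ times. A subgraph $J$ of the result with at most $\nu$ vertices is a subcubic forest with at most one vertex of degree three in each component. Such a forest is a subgraph of each of its subdivisions. By Section 2.1, some member of $\mathcal G$ contains a subdivision of $J$, so $J$ is not forbidden. Hence the subdivided graph belongs to $\mathcal G$. □

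**Corollary 6.2.** *Let $\mathcal G$ be closed under topological minors. Then $\mathrm{TSP}(\mathcal G)$ is NP-hard if $\mathcal G$ contains all windmills, all theta graphs, all chains, or all planar subcubic graphs. Otherwise it is polynomially solvable.*

*If $\mathcal G$ is closed under minors, then $\mathrm{TSP}(\mathcal G)$ is NP-hard if $\mathcal G$ contains all windmills or all chains, and polynomially solvable otherwise.*

**Proof:** Each of the four families is hard by Section 5. The preceding proof shows that a class of unbounded hub width that is closed under topological minors contains one of them. For the second statement, contracting one ear of $\Theta_{k+1}$ gives $W_k$. Also, $W_k$ is a minor of a planar subcubic graph, obtained by expanding its pole into a path. □

For a class without closure properties, a hard subgraph may be tiny compared with the whole graph. Since the bound in Theorem 3.3 is polynomial, we can still classify such classes with respect to quasi-polynomial time, which means time $2^{(\log L)^{O(1)}}$ for input length $L$.

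**Theorem 6.3.** *Assume that there is an $\varepsilon>0$ such that, for all large $N$, deciding the satisfiability of formulas of length $N$ requires Boolean circuits of size at least $2^{N^\varepsilon}$. Then for an arbitrary class $\mathcal G$ of connected graphs, $\mathrm{TSP}(\mathcal G)$ is solvable in quasi-polynomial time if and only if $\mathrm{hw}(G)$ is bounded on $\mathcal G$ by a polynomial in $\log|V(G)|$.*

**Proof:** (If). This follows from Theorem 4.4, since $|V(G)|\le n$. The assumption is not needed here.

(Only if). A formula of length $N$ can be transformed in polynomial time into equivalent instances of SAT3 and HP3. By Theorem 3.3 and Proposition 2.1(c),(d), there is a constant $c\ge1$ with the following property. If $N\ge2$ and $\mathrm{hw}(G)\ge N^c$, then $G$ contains a bundle, a fat tree or a grid minor that is large enough to apply Lemma 5.2 or Lemma 5.3 to every formula of length $N$.

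For $G\in\mathcal G$ put $N=\lfloor\mathrm{hw}(G)^{1/c}\rfloor$, which is at most $|V(G)|$. Build $G$ and this subgraph or minor into a circuit. By Lemma 5.1 with $f(x)=x^2$, a circuit of size polynomial in $|V(G)|$ transforms formulas of length $N$ into equivalent instances with underlying graph $G$. A quasi-polynomial algorithm for $\mathrm{TSP}(\mathcal G)$ therefore gives satisfiability circuits of size $2^{(\log|V(G)|)^{O(1)}}$. By the assumption, either $N$ is below a fixed constant or $N^\varepsilon\le(\log|V(G)|)^{O(1)}$. This is the required bound on $\mathrm{hw}(G)$. □

## 7. Discussion

For convex changeover costs and the graph classes of Theorem 6.1, there are only two reasons for the TSP to be polynomially solvable, unless P = NP. Either the cost function is of Gilmore–Gomory type, or the patching graphs have bounded hub width. Multitrees have hub width one, and Gaikov's covering problem remains the only subproblem that our algorithm does not settle by enumeration.

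Theorem 4.4 allows arbitrary branch weights. For an arbitrary cost matrix, it therefore finds in polynomial time the best tour obtainable by patching $\sigma$ along a spanning tree, provided that the hub width is bounded. This extends the exponential neighborhoods that Burkard et al. (1999) derived from multitrees.

We have not tried to optimize the exponent $O(\omega^2)$, and for multitrees the algorithm of Burkard et al. (1999) is much faster. Our classification also uses only the underlying graph. A particular permutation $\sigma$ may be easy because of the order in which its walk traverses a hard graph. A classification that takes this order into account remains open.
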